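# Unavoidable dependencies: how many attributes can a data set have without a significant dependency rule?

Claude

*Autonomous unpublished manuscript*

**Abstract** A search for dependency rules may find nothing significant. We ask how many attributes a binary data set can have, relative to its number of rows $n$, when this happens. The rules have a conjunction of positive attributes as the antecedent and one attribute or its negation as the consequent. They are judged by Fisher's exact test at a level $\alpha$ that stays fixed as $n\to\infty$. If all attributes have frequency $1/2$, a data set without significant rules has at most $\log_2 n+2+o(1)$ attributes, and the constant 2 is best possible for every $\alpha\le0.05$. The possible sizes are quantized. With $k$ such attributes, every finite limit of $n/2^k$ is a positive number of the form $a/4+b/3$, where $a$ and $b$ are non-negative integers, and every such number occurs at level $0.05$. For attributes of a common limiting frequency $\theta$, we find a transition at $\theta^*\approx0.452$. Below $\theta^*$, the number of all-ones rows expected under independence can converge to any positive value, for a suitable $\alpha$. Above $\theta^*$, it can stay bounded only for a discrete set of algebraic frequencies, which we characterize. The proofs combine Ramsey's theorem with Pólya's theorem on power series with integer coefficients.

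**Keywords** Dependency rule · Statistical significance · Fisher's exact test · $\chi^2$-measure · Ramsey theory · Logarithmic capacity

## 1 Introduction

A significant dependency rule is usually taken to say something about the process that produced the data. This reading is weakened if every data set of the same dimensions contains such a rule. It is well known that random data is likely to contain significant rules when many are tested. Much less is known about when they are certain to occur, however the data was produced.

Hämäläinen's Kingfisher algorithm [8] makes this question precise. It searches all rules $X\to A$ and $X\to\neg A$ with Fisher's exact test, without restricting their frequency or length. An empty output therefore certifies that the data contains no significant rule at all. This possibility is mentioned in [8, Sect. 2.4], but the data sets for which it happens are not studied. We call them *free*.

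Consider first *balanced* attributes, whose frequency is $1/2$, such as those obtained by median splits. The table of all $2^k$ binary vectors is free, because its $k$ attributes are exactly independent. Exact independence requires $n$ to be a multiple of $2^k$. A significance test, however, tolerates deviations of the order of the square root of the support. One would expect this slack to allow a continuous range of sizes, and a stricter test to allow fewer rows.

In this paper, we show that both expectations fail as $k\to\infty$. At every fixed level $\alpha\le0.05$, the finite limits of $n/2^k$ over free data sets with $n\to\infty$ are exactly
$$\frac3{12},\ \frac4{12},\ \frac6{12},\ \frac7{12},\ \frac8{12},\ \frac9{12},\ \dots$$
Thus about $2^k/3$ rows can avoid all significant rules, while $0.4\cdot2^k$ rows or $10.1\cdot2^k$ rows cannot. The result also applies to high-dimensional data, because every subset of the attributes of a free data set is free. For any fixed $\alpha$ and large $n$, any $\log_2 n+3$ or more balanced attributes contain a significant rule.

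We then consider a general attribute frequency $\theta$. Below a critical value $\theta^*\approx0.452$, the quantization disappears. Above it, free data sets in which the expected number of all-ones rows stays bounded exist only for isolated algebraic values of $\theta$. The largest of these is $1/2$, and another is approximately $0.4709$. The case $\theta=\theta^*$ remains open.

Section 2 defines the problem, and Sect. 3 reviews related research. In Sect. 4, we reduce the problem to a question on integer sequences, which is answered in Sect. 5. Section 6 gives examples and consequences, and Sect. 7 concludes.

## 2 Problem statement

We mostly follow the notation of [8]. It is collected in Table 1.

**Table 1** Basic notations

| Notation | Meaning |
|---|---|
| $R$, $k=\lvert R\rvert$ | Set and number of binary attributes |
| $n$ | Number of rows; rows may be repeated |
| $m(X)$ | Number of rows where all attributes of $X$ are 1; $m(\emptyset)=n$ |
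| $P(X)=m(X)/n$ | Relative frequency |
| $e(X)=n\prod_{A\in X}P(A)$ | Expected value of $m(X)$ under independence |
| $d(X,A)=m(XA)-m(X)P(A)$ | Leverage multiplied by $n$ |
| $\rho=(1-\theta)/\theta$ | Odds against an attribute of frequency $\theta$ |
| $\Phi$ | Standard normal distribution function |

### 2.1 Dependency rules

A *rule* has the form $X\to A$ or $X\to\neg A$, where $X\subseteq R$ is non-empty and $A\in R\setminus X$. The first expresses positive dependence if $d(X,A)>0$, and the second if $d(X,A)<0$.

### 2.2 Statistical significance measures

Let $H$ be the number of rows with $A=1$ among $m(X)$ rows drawn without replacement. Fisher's $p$-values are
$$p_F(X\to A)=\Pr[H\ge m(XA)],\qquad p_F(X\to\neg A)=\Pr[H\le m(XA)].$$
Both rules have the same $\chi^2$-value,
$$\chi^2=\frac{d(X,A)^2}{m(X)P(\neg X)P(A)P(\neg A)}.$$
We need the following standard estimates, which are proved in Appendix A.

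**Lemma 1** *Write $m=m(X)$ and $d=d(X,A)$.*

(i) *A rule that expresses positive dependence has $p_F\le\exp(-2d^2/m)$.*

(ii) *Let $\varepsilon>0$. Along any sequence of rules with $\varepsilon\le P(A)\le1-\varepsilon$, $P(X)\le1-\varepsilon$, $m\to\infty$ and $\limsup\chi^2\le\tau$, we have $\liminf p_F\ge\Phi(-\sqrt\tau)$.*

(iii) *For all $c,\varepsilon>0$, there is $\alpha>0$ such that every rule with $\varepsilon\le P(A)\le1-\varepsilon$, $P(X)\le1-\varepsilon$ and $|d|\le c\sqrt m$ has $p_F>\alpha$.*

(iv) *If $P(A)=1/2$, $0<m<n$ and $\Delta=m(XA)-m(X\neg A)$, then both rules satisfy*
$$p_F\ge\frac12-(|\Delta|-1)_+\sqrt{\frac{n+1}{2\pi m(n-m)}},$$
*where $x_+=\max\{x,0\}$.*

### 2.3 Free data sets

**Definition 1** (*Free data set*) Let $0<\alpha<1$. A data set is *$\alpha$-free* if every rule has $p_F>\alpha$.

A significant rule is either non-redundant or has a non-redundant generalization that is at least as significant. Redundancy pruning therefore has no effect on whether the output of a search is empty.

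By Lemma 1(i), an $\alpha$-free data set satisfies
$$|d(X,A)|\le c\sqrt{m(X)}\quad\text{for all rules},\tag{1}$$
with $c=\sqrt{\ln(1/\alpha)/2}$. Our impossibility results use nothing but (1). They therefore also hold for the $\chi^2$-measure with a fixed threshold $\tau$, which gives (1) with $c=\sqrt\tau/2$. They remain valid if rules occurring on fewer than a fixed number $f$ of rows are ignored, because such a rule has $|d|\le\sqrt{f\,m(X)}$ when it expresses positive dependence.

### 2.4 The extremal problem

We measure the size of a data set by $e(R)$, the expected number of all-ones rows. For balanced attributes, $e(R)=n/2^k$. Proposition 1 below shows that $e(R)$ is bounded away from zero in large free data sets whose frequencies stay away from 0 and 1. The extremal case is thus the one in which $e(R)$ stays bounded.

**Definition 2** (*Attainable pair*) Let $0<\theta<1$ and $\lambda>0$. The pair $(\theta,\lambda)$ is *attainable at level $\alpha$* if there is a sequence of $\alpha$-free data sets with
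$$k\to\infty,\qquad\max_{A\in R}|P(A)-\theta|\to0,\qquad e(R)\to\lambda.$$
It is *attainable* if this holds for some $\alpha>0$.

The problem is to find the attainable pairs. Table 2 summarizes the results.

**Table 2** Attainable pairs

| Frequency | Attainable $\lambda>0$ | Proof |
|---|---|---|
| $\theta<\theta^*$ | All | Theorem 3 |
| $\theta^*<\theta<1/2$ | None, except on a discrete set of algebraic $\theta$, where they form a non-empty subset of $\mathbb Q(\theta)$ | Theorem 2 |
| $\theta=1/2$ | Exactly $a/4+b/3$ with integers $a,b\ge0$ | Theorem 4 |
| $\theta>1/2$ | None | Theorem 2 |

## 3 Related research

Research on statistically sound pattern discovery bounds the probability of false discoveries under a null model [9,16]. It does not consider which data sets can avoid discoveries altogether. Calude and Longo [3] used Ramsey theory to argue that large databases must contain regularities. The regularities they consider, such as monochromatic progressions, are not measured by a significance test. To our knowledge, the extremal problem above has not been studied.

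Kleitman and Spencer [11] studied binary arrays in which every value combination occurs on every set of columns of a given size. Their bounds restrict attention to the rows that satisfy a condition and count the columns that remain. We adapt this idea in Proposition 1. For balanced attributes it gives $k\le\log_2n+O(1)$, but with a constant that depends on $\alpha$, and it reveals no gaps among the sizes.

The closest earlier work is that of Alon, Axenovich and Goldwasser [1]. They showed that subsets of arbitrarily large hypercubes can meet all $r$-dimensional subcubes in exactly the same number of points only if this number is $0$, $2^{r-1}$ or $2^r$. They also showed that every density is possible if a relative error $o(1)$ is allowed as $r\to\infty$. We borrow two ideas from this line of work. The first is the use of Ramsey's theorem [13] to find a subcube on which a set is a union of layers (see also [2]). The second is the use of periodic unions of layers as examples. Significance testing leads to a square-root error, which lies between the two cases of [1]. Corollary 3 settles this intermediate case when the bound is imposed on subcubes of all dimensions. Layered sets are not always optimal in hypercube problems [4], so their sufficiency in our problem needs a proof.

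Our analytic tools are the classical theorems of Pólya [12], Fatou [5] and Fekete [6]. The successive rounding in Theorem 3 is a familiar way to show that the capacity condition in Pólya's theorem cannot be relaxed; compare [15].

## 4 Reduction to integer sequences

In this section, we show that the attainable pairs are determined by data sets that are symmetric in their attributes.

### 4.1 Frequencies in free data sets

The deviations allowed by (1) do not accumulate when they are measured on the square-root scale.

**Lemma 2** *Suppose that (1) holds and all attribute frequencies lie in $[\varepsilon,1-\varepsilon]$. Then*
$$\bigl|\sqrt{m(X)}-\sqrt{e(X)}\bigr|\le C:=\frac{c}{\sqrt\varepsilon\,(1-\sqrt{1-\varepsilon})}\qquad\text{for all }X\subseteq R.$$

*Proof* Put $u(X)=\sqrt{m(X)}-\sqrt{e(X)}$, so that $u(\emptyset)=0$. For $A\notin X$,
$$u(XA)=\Bigl(\sqrt{m(XA)}-\sqrt{P(A)m(X)}\Bigr)+\sqrt{P(A)}\,u(X).$$
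The first term vanishes if $X=\emptyset$ or $m(X)=0$. Otherwise, its absolute value is at most $|d(X,A)|/\sqrt{P(A)m(X)}\le c/\sqrt\varepsilon$. By induction, $|u(XA)|\le c/\sqrt\varepsilon+\sqrt{1-\varepsilon}\,C=C$. □

**Proposition 1** *For all $\alpha$ and $\varepsilon$, there are $n_0,c_0>0$ such that every $\alpha$-free data set with $n\ge n_0$ and frequencies in $[\varepsilon,1-\varepsilon]$ has $e(R)\ge c_0$.*

*Proof* Choose $n_0$ with $\sqrt{\varepsilon n_0}\,(1-\sqrt{1-\varepsilon})>2C$. We may assume that $e(R)<n_0$. Let $X$ be a maximal set with $e(X)\ge n_0$. Then $e(X)<n_0/\varepsilon$, and Lemma 2 gives $m(X)\le B:=(C+\sqrt{n_0/\varepsilon})^2$.

Suppose that two attributes $A,A'\notin X$ agree on all rows satisfying $X$. Then $m(XAA')=m(XA)$, whereas $\sqrt{e(XA)}-\sqrt{e(XAA')}>2C$. This contradicts Lemma 2. Hence $|R\setminus X|\le2^B$, and $e(R)\ge n_0\varepsilon^{2^B}$. □

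### 4.2 Layered data sets

Let $w=(w_0,w_1,\dots)$ be a sequence of non-negative integers. The *layered data set* $D_k(w)$ contains $w_i$ copies of every vector in $\{0,1\}^k$ that has exactly $i$ zeros. Its frequencies are
$$m(X)=M_{k-|X|},\qquad\text{where}\quad M_r=\sum_{i=0}^r\binom ri w_i.$$

**Definition 3** (*Profile*) A sequence $w$ of non-negative integers is a *$(\theta,\lambda)$-profile* if $M_r=\lambda\theta^{-r}+O(\theta^{-r/2})$.

The first part of the next theorem allows unequal frequencies, which will be useful in Sect. 6.

**Theorem 1** *Let $0<\theta<1$ and $\lambda>0$.*

(i) *Consider a sequence of $\alpha$-free data sets with frequencies in $[\varepsilon,1-\varepsilon]$ and $e(R)\to\lambda$. Suppose that they have subsets $R'\subseteq R$ with $|R'|\to\infty$ and $\max_{A\in R'}|P(A)-\theta|\to0$. Then a $(\theta,\lambda)$-profile exists.*

(ii) *If $w$ is a $(\theta,\lambda)$-profile, then there is $\alpha>0$ such that $D_k(w)$ is $\alpha$-free for all large $k$, and these data sets attain $(\theta,\lambda)$.*

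*In particular, $(\theta,\lambda)$ is attainable if and only if a $(\theta,\lambda)$-profile exists.*

*Proof* (i) For $S\subseteq R$, let $f(S)$ be the number of rows whose set of zero-valued attributes is exactly $S$. Then
$$m(R\setminus T)=\sum_{S\subseteq T}f(S).$$
We may assume that $e(R)\le\lambda+1$. Lemma 2 gives
$$f(S)\le m(R\setminus S)\le\Bigl(C+\sqrt{(\lambda+1)\varepsilon^{-|S|}}\Bigr)^2.$$
Thus, on sets of a given size, $f$ takes a number of values that is bounded independently of the data set.

Fix $s$, and apply Ramsey's theorem successively to the subsets of $R'$ of sizes $1,\dots,s$, coloured by $f$. When $|R'|$ is large enough, we obtain a set $T\subseteq R'$ of size $s$ and integers $w_0,\dots,w_s$ such that $f(S)=w_{|S|}$ for all $S\subseteq T$. There are finitely many possible vectors $(w_0,\dots,w_s)$, so one of them occurs for infinitely many data sets.

For an $r$-element subset $T'\subseteq T$, we have $m(R\setminus T')=M_r$, while $e(R\setminus T')\to\lambda\theta^{-r}$. Passing to the limit in Lemma 2, we get
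$$\bigl|\sqrt{M_r}-\sqrt{\lambda\theta^{-r}}\bigr|\le C\qquad(0\le r\le s).\tag{2}$$
The vectors of non-negative integers that satisfy (2), for $s=0,1,\dots$, form an infinite tree under extension. It is finitely branching, since $w_r\le M_r$. By König's lemma, some infinite sequence satisfies (2) for all $r$. This sequence is a profile, because $|M_r-\lambda\theta^{-r}|\le C(2\sqrt\lambda\,\theta^{-r/2}+C)$.

(ii) In $D_k(w)$, every attribute has frequency $P(A)=M_{k-1}/M_k=\theta+O(\theta^{k/2})$. Hence $e(R)=M_kP(A)^k\to\lambda$. For a rule with $r=k-|X|$,
$$d(X,A)=(M_{r-1}-\theta M_r)+M_r(\theta-P(A))=O(\theta^{-r/2}),\tag{3}$$
uniformly in $r<k$ for large $k$. If $M_r=0$, then $d(X,A)=0$. The non-zero values $M_r$ are at least a positive constant times $\theta^{-r}$. Therefore (1) holds with a constant independent of $k$. Since $P(X)\le P(A)$, Lemma 1(iii) completes the proof. □

## 5 Attainable frequencies and sizes

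In this section, we determine when profiles exist. The answer depends on the capacity of a plane set associated with $\theta$.

### 5.1 The critical frequency

For $\rho=(1-\theta)/\theta$, define the lens
$$K_\rho=\{z\in\mathbb C:\ |z|\le\rho,\ \ |z+1|\le\sqrt{1+\rho}\,\}.$$
The first constraint will come from the non-negativity of the row counts, and the second from the square-root tolerance of the test. The lens is convex and symmetric about the real axis. It contains 0 in its interior and does not contain $\rho$.

We write $\operatorname{cap}$ for logarithmic capacity, which equals the transfinite diameter [14]. It is monotone, scales linearly, and is unchanged by adding a point. If $\rho<\rho'$, then $tK_\rho\subseteq K_{\rho'}$ for some $t>1$. Thus $\operatorname{cap}K_\rho$ is strictly increasing. Define
$$\rho^*=\sup\{\rho:\operatorname{cap}K_\rho<1\},\qquad\theta^*=\frac1{1+\rho^*}.$$
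Then $\operatorname{cap}K_\rho<1$ for $\theta>\theta^*$, and $\operatorname{cap}K_\rho>1$ for $\theta<\theta^*$. Appendix B gives a closed formula for the capacity. It shows that $\theta^*<1/2$ and yields $\theta^*\approx0.452$.

We use the following classical result.

**Pólya–Fatou theorem** [12,5] *Let $E\subset\mathbb C$ be a compact set with connected complement and $\operatorname{cap}E<1$. Suppose that $F(z)=\sum_{i\ge0}w_iz^{-i-1}$ has integer coefficients, converges near infinity, and extends holomorphically to $\mathbb C\setminus E$. Then $F=G/Q$, where $G,Q\in\mathbb Z[z]$ are coprime and $Q$ is monic.*

### 5.2 Frequencies above the critical value

**Definition 4** (*Exceptional frequency*) A frequency $\theta>\theta^*$ is *exceptional* if $\rho$ is an algebraic integer and all its other conjugates lie in $K_\rho$.

**Theorem 2** *Let $\theta>\theta^*$.*

(i) *Some pair $(\theta,\lambda)$ is attainable if and only if $\theta$ is exceptional. Every attainable $\lambda$ lies in $\mathbb Q(\theta)$.*

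(ii) *No frequency above $1/2$ is exceptional. For each $\theta_0>\theta^*$, there are only finitely many exceptional frequencies $\theta\ge\theta_0$.*

*Proof* Let $w$ be a $(\theta,\lambda)$-profile. We first bound its growth. Given $i$, choose $r$ with $\lfloor(r+1)(1-\theta)\rfloor=i$, so that $r=O(i+1)$. Then $i$ is a mode of the binomial distribution with parameters $r$ and $1-\theta$. By Chebyshev's inequality, its probability $\binom ri\rho^i\theta^r$ is at least a constant times $(r+1)^{-1/2}$. Since $\binom riw_i\le M_r=O(\theta^{-r})$, we obtain
$$w_i=O\bigl(\rho^i\sqrt{i+1}\bigr).\tag{4}$$
Therefore $F(z)=\sum_iw_iz^{-i-1}$ converges for $|z|>\rho$.

For large $|z|$, the identity $\sum_r\binom ri(z+1)^{-r-1}=z^{-i-1}$ and absolute convergence give
$$F(z)-\frac{\lambda}{z-\rho}=\sum_{r\ge0}(M_r-\lambda\theta^{-r})(z+1)^{-r-1}.$$
The left side is holomorphic for $|z|>\rho$. The right side is holomorphic for $|z+1|>\theta^{-1/2}=\sqrt{1+\rho}$. The intersection of these regions is connected, because it is the complement of two discs that both contain 0. The two sides thus define a single holomorphic function outside $K_\rho$.

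It follows that $F$ is holomorphic outside $K_\rho\cup\{\rho\}$ and has a simple pole at $\rho$ with residue $\lambda$. This set has a connected complement and capacity less than 1. By the Pólya–Fatou theorem,
$$F=G/Q,\quad\text{where }Q\in\mathbb Z[z]\text{ is monic and all its roots lie in }K_\rho\cup\{\rho\}.\tag{5}$$
Since $Q(\rho)=0$, the number $\rho$ is an algebraic integer, and its other conjugates lie in $K_\rho$. Moreover, $\lambda=G(\rho)/Q'(\rho)\in\mathbb Q(\rho)=\mathbb Q(\theta)$.

Conversely, let $\theta$ be exceptional, and let $\rho_1=\rho,\rho_2,\dots,\rho_N$ be the conjugates of $\rho$. Under the Minkowski embedding, $\mathbb Z[\rho]$ is a full lattice, so it meets every non-empty open cone. We can therefore choose $\gamma\in\mathbb Z[\rho]$ whose corresponding conjugates satisfy $\gamma_1>\sum_{j\ge2}|\gamma_j|$. The traces $w_i=\sum_j\gamma_j\rho_j^i$ are integers. They are positive, since $|\rho_j|\le\rho$. Finally,
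$$M_r=\sum_j\gamma_j(1+\rho_j)^r=\gamma_1\theta^{-r}+O(\theta^{-r/2}).$$
Hence $w$ is a $(\theta,\gamma_1)$-profile. Together with Theorem 1, this proves (i).

If $\theta>1/2$ were exceptional, the product of the conjugates of $\rho$ would be a non-zero integer of absolute value less than 1. This is impossible.

For the finiteness claim, we use Fekete's argument [6]. Let $\rho_0$ correspond to $\theta_0$, and choose $\kappa$ with $\operatorname{cap}K_{\rho_0}<\kappa<1$. For large $N$, any $N$ points of $K_{\rho_0}$ satisfy $\prod_{i\ne j}|z_i-z_j|\le\kappa^{N(N-1)}$. Suppose that an exceptional $\theta\ge\theta_0$ has $\rho$ of degree $N+1$, with $N$ this large. The discriminant of $\rho$ is a non-zero integer, so
$$1\le(2\rho_0)^{2N}\kappa^{N(N-1)}.$$
This bounds $N$. There are only finitely many monic integer polynomials of bounded degree with all roots in $|z|\le\rho_0$. □

### 5.3 Frequencies below the critical value

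When the capacity exceeds 1, the ideal row counts $\lambda\rho^i$ can be rounded to integers so that the errors cancel.

**Theorem 3** *Let $\theta<\theta^*$. Then $(\theta,\lambda)$ is attainable for every $\lambda>0$. Moreover, for each $\alpha<1/2$, all sufficiently large $\lambda$ are attainable at level $\alpha$.*

*Proof* Choose $t<1$ such that $L=tK_\rho$ has capacity $\kappa>1$. Note that $L\subseteq K_\rho$. Let
$$g(u)=\kappa u+g_0+g_1u^{-1}+\cdots$$
map $|u|>1$ conformally onto the complement of $L$. Its coefficients are real by symmetry.

For a real polynomial $Q$ and $j\ge0$, let $c_j(Q)$ be the coefficient of $u^j$ in $Q(g(u))$. Cauchy's estimate on circles whose radii decrease to 1 gives $|c_j(Q)|\le\max_L|Q|$. For any numbers $x_j\in[0,1)$, the linear functional
$$\ell(Q)=\sum_{j\ge0}x_j\kappa^{-j}c_j(Q)$$
therefore satisfies $|\ell(Q)|\le C_1\max_L|Q|$, where $C_1=\kappa/(\kappa-1)$.

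We have $c_i(z^i)=\kappa^i$ and $c_j(z^i)=0$ for $j>i$. Hence $\ell(z^i)$ equals $x_i$ plus a quantity determined by $x_0,\dots,x_{i-1}$. We can thus choose the $x_i$ one at a time so that every
$$w_i=\lambda\rho^i+\ell(z^i)$$
is an integer. These integers satisfy
$$|w_i-\lambda\rho^i|\le C_1(t\rho)^i,\qquad|M_r-\lambda\theta^{-r}|=|\ell((1+z)^r)|\le C_1\theta^{-r/2}.$$
By the first inequality, only finitely many $w_i$ are negative. Replacing them by zero changes $M_r$ by a polynomial in $r$. The result is a $(\theta,\lambda)$-profile, and Theorem 1 applies.

If $\lambda\ge2C_1$, no replacement is needed, and $M_r$ lies between $\lambda\theta^{-r}/2$ and $3\lambda\theta^{-r}/2$. Then $P(A)-\theta=O(\theta^{k/2}/\lambda)$, and the constant in (3) is independent of $\lambda$. As $\lambda\to\infty$, every rule of every $D_k(w)$ thus has $m(X)\ge\lambda/2$ and $\chi^2=O(1/\lambda)$, uniformly. Lemma 1(ii) with $\tau=0$ proves the last claim. □

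### 5.4 Balanced attributes

For $\theta=1/2$, we can determine all attainable sizes. Let
$$\Lambda=\Bigl\{\frac a4+\frac b3:\ a,b\in\mathbb Z_{\ge0}\Bigr\}\setminus\{0\}.$$
These are the positive multiples of $1/12$ other than $1/12$, $2/12$ and $5/12$.

**Theorem 4**

(i) *If $(1/2,\lambda)$ is attainable at any level, then $\lambda\in\Lambda$.*

(ii) *For every $\lambda\in\Lambda$ and all sufficiently large $k$, there is a $0.05$-free data set with $k$ exactly balanced attributes and $\lambda2^k+O(2^{k/2})$ rows.*

*Proof* (i) Take a profile $w$. Here $\rho=1$, so all roots of $Q$ in (5) lie in the closed unit disc. By Kronecker's theorem, its non-zero roots are roots of unity. If one had order $q\ge5$, its conjugate $\omega=\exp(2\pi\mathrm i/q)$ would also be a root. But $|1+\omega|=2\cos(\pi/q)>\sqrt2$, so $\omega\notin K_1\cup\{1\}$. Only the orders 1, 2, 3 and 4 can occur.

For large $i$, the sequence $w_i$ is therefore a polynomial in $i$ on each residue class modulo 12. By (4), these polynomials are constant. So $w$ is eventually periodic, and its Fourier expansion involves only roots of unity of order at most 4. Consequently, for large $i$,
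$$w_i=u_i+v_i,\tag{6}$$
where $u$ and $v$ are real sequences with periods 4 and 3, respectively.

Move a constant from one sequence to the other so that $\min v_i=0$. By the Chinese remainder theorem, every value of $u$ is paired with every value of $v$ for arbitrarily large $i$. Thus every value of $u$ is a value of $w$, and hence a non-negative integer. The values of $v$ are then non-negative integers too. The residue $\lambda$ of $F$ at 1 is the mean of (6) over a period. It equals $a/4+b/3$, where $a$ and $b$ are the sums of $u$ and $v$ over their periods.

(ii) Write $\lambda=a/4+b/3$. Define $u$ by distributing $a$ units cyclically over the residues modulo 4, in the order $0,2,1,3$. Define $v$ by distributing $b$ units cyclically over the residues modulo 3. Let $w$ be any of the twelve shifts of $u+v$, and put $\Delta_r=2M_{r-1}-M_r$. We claim that
$$(|\Delta_r|-1)_+^2\le M_r\qquad(r\ge1).\tag{7}$$

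For $r=1$, this follows from $|\Delta_1|=|w_0-w_1|\le\min\{2,M_1\}$. Let $r\ge2$ and $s=2^{r/2-1}\ge1$. The sequence $\omega^i$ contributes $(1+\omega)^r$ to $M_r$ and $(1-\omega)(1+\omega)^{r-1}$ to $\Delta_r$. Expanding indicators of residue classes in roots of unity gives the following contributions.

- A class modulo 2 contributes $2^{r-1}$ to $M_r$ and 0 to $\Delta_r$.
- The class $j$ modulo 4 contributes $s^2+s\cos\varphi$ to $M_r$ and $s\sin\varphi$ to $\Delta_r$, where $\varphi=\pi(r-2j)/4$.
- A class modulo 3 contributes an integer within $2/3$ of $2^r/3$ to $M_r$. Its contribution to $\Delta_r$ is an integer of absolute value at most $2/\sqrt3$, hence at most 1.

The sequence $u$ is a sum of indicators of classes modulo 2, plus one class modulo 4 if $a$ is odd. The sequence $v$ is a constant, possibly plus or minus one class modulo 3. So $v$ contributes at most 1 to $|\Delta_r|$. If $b>0$, it contributes at least $\lfloor2^r/3\rfloor\ge s^2\ge s$ to $M_r$.

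If $a$ is even, then $|\Delta_r|\le1$. If $a$ is odd and $b=0$, then $|\Delta_r|\le s$ and $M_r\ge s^2-s\ge(s-1)^2$. If $a$ is odd and $b>0$, then $|\Delta_r|\le s+1$ and $M_r\ge s^2$. This proves (7). The same formulas give $M_r=\lambda2^r+O(2^{r/2})$.

The sum of the twelve shifts is a constant sequence, so their values of $\Delta_k$ sum to zero. Choose a shift with $\Delta_k\ge0$, and add $\Delta_k$ all-zero rows to $D_k(w)$. Now $n=2M_{k-1}=\lambda2^k+O(2^{k/2})$, and every attribute is exactly balanced. The new rows satisfy no antecedent. A rule with $r=k-|X|$ thus has $m(X)=M_r$ and $\Delta=\Delta_r$.

Rules with $m(X)=0$ have $p_F=1$. If $|X|\ge3$, then $P(X)\le1/8+o(1)$. Lemma 1(iv) and (7) give
$$p_F\ge\frac12-\sqrt{\frac{4}{7\pi}}-o(1)>0.07$$
for large $k$. If $|X|\le2$, then $m(X)\to\infty$ and $P(X)\le1/2$. By (7),
$$\chi^2=\frac{\Delta_r^2}{M_rP(\neg X)}\le2+o(1).$$
Lemma 1(ii) gives $p_F\ge\Phi(-\sqrt2)-o(1)>0.07$ for large $k$. □

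The gaps between the sizes close once $n/2^k$ is of order $k$.

**Proposition 2** *If $k\ge6$ and $n\ge k2^{k+1}$ is even, there is a $0.05$-free data set with $n$ rows and $k$ balanced attributes.*

*Proof* Write $n=q2^k+2t$, where $0\le t<2^{k-1}$ and $q\ge2k$. Take $q$ copies of $\{0,1\}^k$, and add a uniformly random set of $t$ distinct pairs of complementary vectors. All attributes are balanced.

Fix $X$ and $A$, and let $r=k-|X|$. The $2^r$ vectors satisfying $X$ belong to distinct complementary pairs. Group them into $2^{r-1}$ couples that differ only in $A$. Exchanging the two pairs associated with a couple preserves the distribution of the random set. It also reverses that couple's contribution to $\Delta$. Therefore $\Delta$ is distributed as a mixture of sums of at most $2^{r-1}$ independent random signs. Hoeffding's inequality gives $\Pr[\Delta^2>k2^r]\le2\exp(-k)$.

There are fewer than $k2^{k-1}$ choices of $(X,A)$, and $k2^k\exp(-k)<1$ for $k\ge6$. Hence some outcome satisfies $\Delta^2\le k2^r\le m(X)/2$ for all rules. Since $m(X)\le n/2$, Lemma 1(iv) gives
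$$p_F\ge\frac12-\sqrt{\frac{n+1}{2\pi n}}>0.05.\qquad\square$$

## 6 Examples and consequences

### 6.1 Two examples

Take all vectors in $\{0,1\}^{10}$ that have three or seven zeros. This is the layered data set for the residue class 3 modulo 4. It has 240 rows and ten balanced attributes. Table 3 shows that none of its 10,220 rules reaches $p_F\le0.09$.

**Table 3** Rules in the example data. The last column is the bound of Lemma 1(iv), rounded down. Longer antecedents have $m(X)=0$

| $\lvert X\rvert$ | $m(X)$ | $m(XA)$ | $\chi^2$ | $p_F\ge$ |
|---|---|---|---|---|
| 1 | 120 | 64 | 1.07 | 0.13 |
| 2 | 64 | 36 | 1.36 | 0.09 |
| 3 | 36 | 20 | 0.52 | 0.28 |
| 4 | 20 | 10 | 0.00 | 0.50 |
| 5 | 10 | 4 | 0.42 | 0.37 |
| 6 | 4 | 1 | 1.02 | 0.29 |
| 7 | 1 | 0 | 1.00 | 0.50 |

A residue class modulo 5 fails for large $k$. Its deviations $\Delta_r$ grow like $(2\cos(\pi/5))^r\approx1.618^r$, whereas the test tolerates only $O(2^{r/2})$. Theorem 4 shows that no other choice of about $2^k/5$ rows succeeds either.

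The second example shows that $1/2$ is not the only exceptional frequency. The polynomial $z^5+z^4-z^2-z-1$ has the real root $\rho\approx1.1237$, which is below $\rho^*$. Its other roots are approximately $-0.12\pm0.85\mathrm i$ and $-0.94\pm0.56\mathrm i$. They satisfy $|z|<1.10$ and $|z+1|<1.24$, so they lie in $K_\rho$. Thus $\theta=1/(1+\rho)\approx0.4709$ is exceptional. By Theorem 2, all other frequencies sufficiently close to it are unattainable for every $\lambda$.

### 6.2 The maximal number of balanced attributes

For large even $n$, let $k_\alpha(n)$ be the largest number of balanced attributes in an $\alpha$-free data set with $n$ rows. It is finite by Proposition 1.

**Corollary 1** *Fix $0<\alpha\le0.05$, and let $n$ run through the even integers.*

(i) *$k_\alpha(n)>\log_2n-\log_2\log_2n-2$ for all large $n$.*

(ii) *$\limsup_{n\to\infty}\,(k_\alpha(n)-\log_2n)=2$.*

(iii) *For every $B$, the integers $n$ with $k_\alpha(n)\ge\log_2n-B$ have density zero.*

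*Proof* Part (i) follows from Proposition 2 with $k=\lfloor\log_2n-\log_2\log_2n-1\rfloor$.

By Proposition 1 and Theorem 4(i), every finite limit point of $n/2^{k_\alpha(n)}$ belongs to $\Lambda$, and so is at least $1/4$. Theorem 4(ii) with $\lambda=1/4$ gives equality in (ii).

For (iii), we may assume that $B$ is a positive integer. If $k_\alpha(n)\ge\log_2n-B$, keep only $k=\lfloor\log_2n\rfloor-B$ attributes. Then $n/2^k\in[2^B,2^{B+1})$. By Theorem 4(i), its distance from the multiples of $1/12$ tends to zero as such $n$ grow. These $n$ therefore form a vanishing fraction of the intervals $[2^j,2^{j+1})$. □

The upper bound in (ii) also holds for $\alpha>0.05$, since such free data sets are $0.05$-free.

### 6.3 Unequal frequencies

The restrictions of Theorem 2 persist when the attributes have different frequencies.

**Corollary 2** *Fix $\alpha$ and $\varepsilon,\eta,B>0$, and let $n_0$ be as in Proposition 1. There is $N$ with the following property. In every $\alpha$-free data set with $n\ge n_0$, frequencies in $[\varepsilon,1-\varepsilon]$ and $e(R)\le B$, all but $N$ attributes have a frequency that is below $\theta^*+\eta$ or within $\eta$ of an exceptional frequency.*

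*Proof* Otherwise, there are such data sets with arbitrarily many attributes whose frequencies lie in the compact set
$$J=\{\theta\in[\theta^*+\eta,1-\varepsilon]:\ |\theta-\theta'|\ge\eta\text{ for all exceptional }\theta'\}.$$
By the pigeonhole principle, compactness and Proposition 1, a subsequence satisfies the assumptions of Theorem 1(i) for some $\theta\in J$ and $\lambda\in[c_0,B]$. Then $\theta$ is exceptional by Theorem 2, which is a contradiction. □

### 6.4 Subsets of the hypercube

If repeated rows are excluded, we obtain the square-root counterpart of the results in [1].

**Corollary 3** *Let $0<\lambda<1$. The following are equivalent.*

(i) *There is a constant $C$ such that, for every $k$, some subset of $\{0,1\}^k$ meets every subcube, of each dimension $r$, in a number of points within $C2^{r/2}$ of $\lambda2^r$.*

(ii) *$\lambda\in\{1/4,\,1/3,\,1/2,\,2/3,\,3/4\}$.*

*Proof* Assume (i). Apply the Ramsey and König arguments of Theorem 1(i) to the subcubes through the all-ones vector. They give a $(1/2,\lambda)$-profile with values in $\{0,1\}$. In (6), every value of $u$ is paired with every value of $v$, so one of these non-negative integer sequences is zero. Hence $\lambda$ is a multiple of $1/4$ or of $1/3$.

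Conversely, take the vectors whose number of zeros lies in a suitable union of residue classes modulo 4 or modulo 3. The count in any $r$-dimensional subcube is $M_r$ for a shift of the corresponding indicator sequence. The formulas in the proof of Theorem 4(ii) give (i). □

## 7 Conclusions and future research

The absence of significant dependency rules is a strong condition on a data set. At a fixed level $\alpha\le0.05$, free data with balanced attributes needs $(1/4-o(1))2^k$ rows as $n\to\infty$, and this bound is attained. Sizes of order $2^k$ are restricted to the set $\Lambda$, which does not depend on the level. For other frequencies, the capacity of $K_\rho$ decides whether the expected number of all-ones rows can tend to any positive value or is arithmetically constrained.

The main limitation is that the level is fixed. The results do not cover multiple-testing corrections that tend to zero with $k$, and the use of Ramsey's theorem gives no practical bound on how large $k$ must be. It would be valuable to know how fast the best $p_F$-value is forced to decrease when, for example, $n\approx2^k/5$.

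Three further questions remain open. We do not know which sizes are attainable at $\theta=\theta^*$, or whether the exceptional frequencies accumulate there. For $\theta>1/2$, we have shown that $e(R)$ must tend to infinity in large free data sets, but we have not determined the rate.

## Appendix A: Proof of Lemma 1

(i) Hoeffding's inequality holds for sampling without replacement [10]. It bounds both $\Pr[H-\mathbb EH\ge t]$ and $\Pr[H-\mathbb EH\le-t]$ by $\exp(-2t^2/m)$. Take $t=|d|$.

(ii) The variance of $H$ is
$$\sigma^2=mP(A)P(\neg A)\frac{n-m}{n-1}\ge\varepsilon^3m,$$
and $d^2/\sigma^2\le\chi^2$. A standardized hypergeometric variable converges in distribution to the standard normal when its variance tends to infinity [7]. The claim follows.

(iii) Suppose that a sequence of such rules has $p_F\to0$. Passing to a subsequence, we may assume that each of $m$ and $n$ is constant or tends to infinity. If $m\to\infty$, then $\chi^2\le c^2/\varepsilon^3$, and (ii) gives a contradiction. If both are constant, there are finitely many tables, each with $p_F>0$. If $m$ is constant and $n\to\infty$, the observed table alone has probability at least $(\varepsilon-m/n)^m\to\varepsilon^m>0$. Each case is impossible.

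(iv) Since $P(A)=1/2$, the distribution of $H$ is symmetric about $m/2$. A rule that does not express positive dependence therefore has $p_F\ge1/2$. For a rule that does,
$$2p_F=1-\Pr\Bigl[\frac{m-|\Delta|}2<H<\frac{m+|\Delta|}2\Bigr],$$
and the interval contains $|\Delta|-1$ integers. Wallis' inequalities give $\binom lj\le2^l\sqrt{2/(\pi l)}$ for $l\ge1$, and $\binom n{n/2}\ge2^n\sqrt{2/(\pi(n+1))}$ for even $n$. Hence
$$\Pr[H=j]=\frac{\binom mj\binom{n-m}{n/2-j}}{\binom n{n/2}}\le\sqrt{\frac{2(n+1)}{\pi m(n-m)}}.$$
Summing over the interval proves the bound. □

## Appendix B: The capacity of the lens

Let $0<\rho<3$, and put
$$\varphi=\arccos\frac{1-\rho}2,\qquad\psi=\arccos\frac{(\rho-2)\sqrt{1+\rho}}2.$$
The two circles bounding $K_\rho$ meet at $z_0=\rho\exp(\mathrm i\varphi)$ and $\bar z_0$. The left and right boundary arcs have central angles $2(\pi-\varphi)$ and $2(\pi-\psi)$, respectively. Their common chord therefore subtends the angle $\varphi$ from the left arc and $\psi$ from the right arc.

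The map $u=(z-z_0)/(z-\bar z_0)$ sends the exterior of $K_\rho$ onto a sector of opening $\Theta=\varphi+\psi$. Infinity is sent to $u=1$, which lies at the angle $\varphi$ from one side. Mapping the sector to a half-plane by a power shows that its conformal radius at 1 is $(2\Theta/\pi)\sin(\pi\varphi/\Theta)$. Since $|u-1|\sim2\rho\sin\varphi/|z|$ at infinity,
$$\operatorname{cap}K_\rho=\frac{\pi\rho\sin\varphi}{(\varphi+\psi)\sin\bigl(\pi\varphi/(\varphi+\psi)\bigr)}.$$

For $\rho=1$, this is $4/(5\sin(2\pi/5))<1$. By continuity, $\rho^*>1$, and so $\theta^*<1/2$. The formula gives approximately $0.9995$ at $\rho=1.212$ and $1.0002$ at $\rho=1.213$. Hence $\theta^*\approx0.452$.

## References

1. Alon N, Axenovich M, Goldwasser J (2024) On hypercube statistics. arXiv:2410.20498
2. Alon N, Krech A, Szabó T (2007) Turán's theorem in the hypercube. SIAM J Discrete Math 21:66–72
3. Calude CS, Longo G (2017) The deluge of spurious correlations in big data. Found Sci 22:595–612
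4. Ellis D, Ivan M-R, Leader I (2024) Turán densities for daisies and hypercubes. arXiv:2401.16289
5. Fatou P (1906) Séries trigonométriques et séries de Taylor. Acta Math 30:335–400
6. Fekete M (1923) Über die Verteilung der Wurzeln bei gewissen algebraischen Gleichungen mit ganzzahligen Koeffizienten. Math Z 17:228–249
7. Hájek J (1960) Limiting distributions in simple random sampling from a finite population. Publ Math Inst Hung Acad Sci 5:361–374
8. Hämäläinen W (2012) Kingfisher: an efficient algorithm for searching for both positive and negative dependency rules with statistical significance measures. Knowl Inf Syst 32:383–414
9. Hämäläinen W, Webb GI (2019) A tutorial on statistically sound pattern discovery. Data Min Knowl Discov 33:325–377
10. Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Am Stat Assoc 58:13–30
11. Kleitman DJ, Spencer J (1973) Families of $k$-independent sets. Discrete Math 6:255–262
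12. Pólya G (1928) Über gewisse notwendige Determinantenkriterien für die Fortsetzbarkeit einer Potenzreihe. Math Ann 99:687–706
13. Ramsey FP (1930) On a problem of formal logic. Proc London Math Soc 30:264–286
14. Ransford T (1995) Potential theory in the complex plane. Cambridge University Press, Cambridge
15. Robinson RM (1968) An extension of Pólya's theorem on power series with integer coefficients. Trans Am Math Soc 130:532–543
16. Webb GI (2007) Discovering significant patterns. Mach Learn 68:1–33
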